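# Efficient density estimators for the convolution of a Hölder density and an arbitrary distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe independent copies of two independent random variables and estimate the density of their sum at a point. The first variable has a density in a known Hölder ball of order $s>1/2$. Nothing is assumed about the distribution of the second. We construct a corrected convolution estimator with two properties at every point where the density of the sum is positive. It is asymptotically normal after centering and scaling. It is also locally asymptotically minimax among all estimators, with the exact constant, for the length of equal-tailed confidence intervals. We evaluate the constant when the second variable has atoms contributing to the density of the sum, or a square-integrable density. Under compact support and mild conditions on the first density, we obtain the rate exponent from the $L^q$-spectrum of the second distribution. Efficiency holds uniformly up to terms $o(n^{-1/2})$, and this is impossible for $s\le 1/2$.

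## 1 Introduction

Consider a sum $X+Y$ of independent real random variables, where $X$ has density $f$ and $Y$ has distribution $Q$. Whatever $Q$ is, the sum has the density

$$h(z)=\int f(z-y)\,Q(dy).$$

The problem is to estimate $h=h(z)$, for a fixed $z$, from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. With $K_b(x)=K(x/b)/b$, the natural candidate is the convolution estimator

$$\hat h_*=\frac1{n^2}\sum_{i,j=1}^nK_b(z-X_i-Y_j).$$

Müller, Schick and Wefelmeyer [13] study it for $Q$ with finite support. Write $p_t=Q(\{t\})$. They take $f$ to be $s$ times differentiable at the points $z-t$, a kernel of order $s$, and $b=n^{-1/(2s+1)}$. By their Theorem 1, $n^{s/(2s+1)}(\hat h_*-h)$ has a normal limit with variance $V\int K^2$, where

$$V=\sum_tp_t^2f(z-t).$$

A kernel estimator based on the sums $X_i+Y_i$ has $p_t$ instead of $p_t^2$. Their theorem also lets the kernel depend on $t$. It leaves open what happens for other $Q$, and how well $h$ can be estimated at all.

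Their limit theorem extends easily to general $Q$ (Proposition 1), but the limit is degenerate when $Q$ has no atoms, and $\hat h_*$ is in general not optimal. Theorem 1 answers both questions for $f$ in a known Hölder ball of order $s>1/2$. It gives a single estimator which, for *every* $Q$ and every such $f$ with $h>0$, is asymptotically normal and attains the exact local minimax length of equal-tailed confidence intervals. No condition on the support, tails, atoms or smoothness of $Q$ is needed, and $f$ may have zeros. There are three explicit consequences.

* If $V>0$, the optimal length is proportional to
$$\Gamma=\Big(\sum_tp_t^{(2s+1)/(s+1)}f(z-t)^{s/(s+1)}\Big)^{(s+1)/(2s+1)}.\tag{1.1}$$
A common kernel and bandwidth give $V^{s/(2s+1)}$ instead, which can be larger by any factor.
* If $Q$ has a square-integrable density and $h>0$, the same estimator is root-$n$ consistent and efficient.
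* If $Q$ has compact support, and $f$ is in the interior of the ball and positive on the support of $z-Y$, the rate exponent solves an equation in the $L^q$-spectrum of $Q$. For some singular $Q$, the estimator $\hat h_*$ loses a power of $n$ for every sequence of bandwidths tending to zero.

Our estimator depends on the Hölder ball and the confidence level. It is defined by a convex program whose numerical solution we do not study. For the mean squared error we obtain the optimal order, but not the optimal constant.

Root-$n$ rates for sums of two variables with densities are due to Frees (1994), Schick and Wefelmeyer (2004) and Giné and Mason (2007); for slower rates see Schick and Wefelmeyer (2009). If $Q$ is *known*, $h$ is a linear functional of $f$. Its minimax risk is then given *up to constant factors* by a modulus of continuity; see Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). We take from these papers the duality between affine estimators and two-point tests. Exact results for Gaussian models are in Donoho (1994) and Armstrong and Kolesár (2018). Localizing an affine minimax problem by a pilot estimator is an idea of Ignatiadis and Wager (2022), and minimax linear corrections appear in Hirshberg and Wager (2021). For regression functionals and kernel Hilbert balls, Mou et al. (2023) cover regular and irregular cases together, up to constants. Chen and Gao (2025) give rates for integrals over submanifolds. Our main new step is Lemma 2. It shows that the hardest testing problems in a Hölder ball can always be taken asymptotically Gaussian, which yields exact constants for all $Q$ at once.

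Section 2 contains the estimator and the main theorem, Section 3 the constants and rates, and Section 4 the proofs. We write $W=z-Y$ and $W_i=z-Y_i$. The law of $W$ is $\mu$, so that $h=\int f\,d\mu$. We put

$$\tau^2=\operatorname{Var}f(W),\qquad V_f(\varphi)=\int\varphi^2f-\Big(\int\varphi f\Big)^2.$$

Dyadic intervals are half-open, and $0/0=0$.

## 2 Main result

Fix $s>1/2$, $L>0$ and $\alpha\in(0,1/2)$. Put $k=\lceil s\rceil-1$ and

$$[u]=\sup_{x\ne y}\frac{|u^{(k)}(x)-u^{(k)}(y)|}{|x-y|^{s-k}}.$$

Let $\mathcal F$ be the set of probability densities with $[f]\le L$, and let $\mathcal F(f,r)=\{f_1\in\mathcal F:\|f_1-f\|_\infty\le r\}$. With $\Phi$ the standard normal distribution function, set

$$\zeta=\Phi^{-1}(1-\alpha),\qquad\varepsilon=\zeta n^{-1/2},\qquad\delta=1/\log n.$$

The first lemma produces smooth majorants. Its second part adapts the regularized distance of Stein (1970, Chapter VI).

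**Lemma 1.** *There is $C=C(s,L)$ such that the following hold for $j=1,2$.*

*(a) If $u$ is integrable and $[u]\le2L$, there are disjoint dyadic intervals $I$, of bounded length, with $|u|\le\sum|I|^s\mathbf 1_I$ and $\sum|I|^{js+1}\le C\int|u|^j$.*

*(b) Given countably many intervals $I$ of bounded length and $\Lambda\ge1$, there is $\psi\ge0$ with $\psi\ge(\Lambda|I|)^s$ on each $I$, $[\psi]\le C$, and $\int\psi^j\le C\sum(\Lambda|I|)^{js+1}$. It vanishes at points whose distance from every $I$ is at least $\Lambda|I|$.*

Next we define efficiency. Let $r_n\to0$ with $r_n\log n\to\infty$. Using the total variation norm, consider the neighborhoods

$$\mathcal N_n=\mathcal N_n(f,Q)=\{(f_1,Q_1):f_1\in\mathcal F(f,r_n),\ \|Q_1-Q\|\le(nr_n)^{-1/2}\}.$$

The *accuracy* $\rho_n(T)$ of an estimator $T$ is the infimum of all $\rho\ge0$ such that

$$P_1(T-h_1>\rho)\le\alpha\quad\text{and}\quad P_1(T-h_1<-\rho)\le\alpha\qquad\text{for all }(f_1,Q_1)\in\mathcal N_n.$$

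Here $P_1$ and $h_1$ belong to $(f_1,Q_1)$. Let $\rho_n^*=\inf_T\rho_n(T)$. The infimum is over all estimators, including those that use $f$ and $Q$.

Call a pair $(\bar f,u)$ *admissible* if $\bar f\pm u\in\mathcal F(f,r_n)$ and $\int u^2/\bar f\le\varepsilon^2$. Our benchmark is the supremum over admissible pairs

$$\omega_n=\omega_n(f,Q)=\sup\Big\{\int u\,d\mu+\tau\Big(\varepsilon^2-\int u^2/\bar f\Big)^{1/2}\Big\}.\tag{2.1}$$

The second term is the price of not knowing $Q$.

Testing $\bar f+u$ against $\bar f-u$ need not be an asymptotically Gaussian problem, because $u/\bar f$ need not be small. The next lemma removes this difficulty at no asymptotic cost. Put

$$a=\delta^2n^{-1/(4s+2)},\qquad H(\bar f,u)=\int\min(u^2/\bar f,\ a|u|).$$

**Lemma 2.** *There are numbers $\kappa_n\le1$ with $\kappa_n\to1$ such that the following holds for all large $n$ and all $f\in\mathcal F$. If $\bar f\pm u\in\mathcal F(f,r_n+2\delta)$ and $H(\bar f,u)\le4\varepsilon^2$, then there is $\bar f_1$ such that, with $u_1=\kappa_nu$,*

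$$\bar f_1\pm u_1\in\mathcal F(f,r_n),\qquad|u_1|\le a\bar f_1,\qquad\int u_1^2/\bar f_1\le H(\bar f,u).$$

For comparison we record the behavior of the uncorrected estimator. This statement does not require $f\in\mathcal F$, and it contains Theorem 1 of [13].

**Proposition 1.** *Let $s$ be an integer. Let $K_y(x)$ be bounded and jointly measurable, with $K_y$ kernels of order $s$ supported in a common compact set. Let $f$ be bounded within some positive distance of the support of $\mu$, and $s$ times differentiable $\mu$-almost everywhere. Suppose that $b^{-s}|\int f(z-y-bx)K_y(x)\,dx-f(z-y)|$ has a $Q$-integrable bound, uniformly in small $b$. Use $K_{Y_j}$ and $b=n^{-1/(2s+1)}$ in $\hat h_*$. Then $n^{s/(2s+1)}(\hat h_*-h)$ has a normal limit, possibly degenerate, with mean and variance*

$$\frac{(-1)^s}{s!}\iint f^{(s)}(z-y)x^sK_y(x)\,dx\,Q(dy)\qquad\text{and}\qquad\sum_tp_t^2f(z-t)\int K_t^2.$$

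We now construct our estimator. Let $K$ be continuously differentiable and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k$. Set

$$m=\lceil\delta n\rceil,\quad N=n-m,\quad b=n^{-2/(2s+1)},\quad b_0=n^{-1/4},\quad R=\delta n^{1/2}.$$

For $i\le m$, round $X_i$ and $W_i$ down to multiples $X_i^\circ$ and $W_i^\circ$ of $n^{-3}$. This pilot sample takes countably many values, so every choice based on it is measurable. Put

$$\tilde f(x)=\frac1m\sum_{i\le m}K_{b_0}(x-X_i^\circ),\qquad\tilde g(x)=\frac1m\sum_{i\le m}K_b(W_i^\circ-x).$$

Let $\tilde\tau^2$ be the empirical variance of the $\tilde f(W_i^\circ)$, and let $\mathcal C=\mathcal F(\tilde f,\delta)$. For real $\gamma$ and measurable $\varphi$ with $|\varphi|\le R$, define

$$J(\gamma,\varphi)=\sup_{f_1\in\mathcal C}\Big\{\Big|\gamma+\int(\varphi-\tilde g)f_1\Big|+\varepsilon\big(V_{f_1}(\varphi)+\tilde\tau^2\big)^{1/2}\Big\}.$$

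Choose $(\hat\gamma,\hat\varphi)$ with $\hat J=J(\hat\gamma,\hat\varphi)\le\inf J+1/n$. If $\mathcal C$ is empty, set $\hat\gamma$, $\hat\varphi$ and $\hat J$ to zero. Our estimator is an undersmoothed convolution estimator plus a correction,

$$\hat h=\frac1{N^2}\sum_{i,j>m}K_b(z-X_i-Y_j)+\hat\gamma+\frac1N\sum_{i>m}(\hat\varphi-\tilde g)(X_i).$$

It does not depend on $f$, $Q$ or $r_n$. Its centering and scaling constants are functions of the pilot sample,

$$B_n=\hat\gamma+\int(\hat\varphi-\tilde g)f,\qquad\sigma_n^2=V_f(\hat\varphi)+\tau^2.$$

**Theorem 1.** *Let $s>1/2$ and $f\in\mathcal F$, and let $Q$ be any distribution.*

*(a) If $h>0$, then $\liminf n^{1/2}\omega_n>0$,*

$$n^{1/2}(\hat h-h-B_n)/\sigma_n\Rightarrow N(0,1),\qquad\text{and}\qquad|B_n|+\varepsilon\sigma_n\le(1+o_p(1))\,\omega_n.$$

*(b) Uniformly in $f$ and $Q$, both $\rho_n(\hat h)$ and $\rho_n^*$ equal $(1+o(1))\omega_n+o(n^{-1/2})$. In particular,*

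$$\rho_n(\hat h)/\rho_n^*\to1\qquad\text{whenever }h>0.$$

*The maximal mean squared error of $\hat h$ over $\mathcal N_n$ is $O(\omega_n^2+1/n)$, while that of any estimator is at least $\alpha\rho_n^{*2}$.*

*(c) The interval $\hat h\pm(\hat J+\varepsilon\delta^{1/4})$ misses $h$ on each side with probability at most $\alpha+o(1)$, uniformly in $f$ and $Q$. If $h>0$, its half-length is at most $(1+o_p(1))\rho_n^*$.*

The definitions of $\mathcal F$, $\rho_n$ and $\rho_n^*$ make sense for all $s>0$. The uniform statement in (b) holds for no estimator if $s\le1/2$.

**Proposition 2.** *Let $0<s\le1/2$. There are $f\in\mathcal F$ and $A>0$ such that, for all large $n$ and every estimator $T$, some $Q$ with density bounded by 2 satisfies*

$$\rho_n^*\le An^{-1/2}\qquad\text{and}\qquad\rho_n(T)\ge2An^{-2s/(2s+1)}.$$

## 3 Constants and rates

Put $\theta=2s/(2s+1)$. Let $c_s$ be the supremum of $v(0)$ over compactly supported $v$ with $[v]\le1$ and $\|v\|_2\le1$. Constants of this kind are familiar from optimal recovery; see Donoho (1994). For example, $c_1=(3/2)^{1/3}$. Recall $\Gamma$ from (1.1).

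**Theorem 2.** *Let $s>1/2$ and $f\in\mathcal F$.*

*(a) Suppose $Q$ has an atom $t$ with $f(z-t)>0$, and is otherwise arbitrary. Put $\Omega=c_sL^{1-\theta}\Gamma$. Then $\omega_n\sim\Omega\varepsilon^\theta$, $|B_n|\le(1-\theta+o_p(1))\omega_n$, and*

$$n^{s/(2s+1)}(\hat h-h-B_n)\Rightarrow N\big(0,\ \theta^2\Omega^2\zeta^{2\theta-2}\big).$$

*(b) Suppose $Q$ has a square-integrable density $g_Y$, and $h>0$. Put $\sigma^2=\operatorname{Var}g_Y(z-X)+\tau^2$. Then $\omega_n\sim\varepsilon\sigma$ and $n^{1/2}(\hat h-h)\Rightarrow N(0,\sigma^2)$.*

Let us compare (a) with $\hat h_*$ for finite support, using any common kernel $K$ and bandwidth $b$. Adding the Hölder bias bound to $\zeta$ asymptotic standard deviations gives the half-length

$$\sup_{[v]\le L}|v(0)-K_b*v(0)|+\varepsilon V^{1/2}\|K_b\|_2.$$

This is at least $v(0)$ whenever $[v]\le L$ and $\|v\|_2\le\varepsilon V^{1/2}$. By rescaling, it is at least $c_sL^{1-\theta}V^{\theta/2}\varepsilon^\theta$. Jensen's inequality gives $\Gamma\le V^{\theta/2}$, with equality only if $p_tf(z-t)$ is constant on the support.

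The gain is unbounded. Let one atom have mass $p$, spread the remaining mass evenly over many atoms, and let $f(z-t)$ be the same positive number for all of them. Then $\Gamma/V^{\theta/2}$ approaches $p^{1-\theta}$. The proof shows that the right width at $z-t$ is proportional to $(p_tf(z-t))^{1/(s+1)}$. Kernels of different widths are permitted in [13], but no optimal or data-driven choice of widths is given there.

For other $Q$, the rate is the value of a packing problem. Let

$$\Pi(t)=\sup\Big\{\sum|I|^sQ(I):\ \text{the }I\text{ are disjoint dyadic intervals},\ \sum|I|^{2s+1}\le t\Big\}.$$

The $L^q$-spectrum of $Q$ and the associated dimensions are

$$\beta(q)=\limsup_{j\to\infty}\frac1j\log_2\sum_{I\text{ dyadic},\,|I|=2^{-j}}Q(I)^q,\qquad D_q=\frac{\beta(q)}{1-q}.$$

**Theorem 3.** *Let $s>1/2$ and $f\in\mathcal F$ with $[f]<L$. Let $Q$ have compact support, and let $f$ be positive on the support of $\mu$. Then $\omega_n\asymp\Pi(1/n)$. The equation*

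$$\beta(q)=2s+1-(s+1)q$$

*has a unique solution $q_*\in(1,2]$, and*

$$\limsup_{n\to\infty}\frac{\log\omega_n}{\log n}=\frac1{q_*}-1=-\frac{s}{2s+1-D_{q_*}}.$$

*Moreover, $\omega_n=O(n^{-1/2})$ if and only if $Q$ has a square-integrable density.*

Intersections of the $L^q$-spectrum with a line also determine approximation orders; see Kesseböhmer and Niemann (2021). Our counting argument is of the same type. For the Cantor distribution, $D_q=\log2/\log3$ for all $q$. When $D_q$ is not constant, a single bandwidth can fail to give even the right rate.

**Proposition 3.** *Let $Y=\sum_{l\ge1}2^{-l}\xi_l$ with independent Bernoulli$(p)$ digits, $p\notin\{0,1/2,1\}$, and let $f$ be as in Theorem 3. For every bounded, compactly supported kernel and all bandwidths $b\to0$, the maximal mean squared error of $\hat h_*$ over $\mathcal N_n$ is at least of order $n^{-2s/(2s+1-D_2)}$. That of $\hat h$ is at most $n^{-2s/(2s+1-D_{q_*})+o(1)}$, and $D_{q_*}>D_2$.*

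## 4 Proofs

Throughout, $n$ is large and $c,C$ are positive constants. In the proofs of the lemmas and in Steps 1 to 4 for Theorem 1, constants and remainder terms are uniform in $f$ and $Q$.

Taylor's formula gives $|K_t*u-u|\le C[u]t^s$, and hence

$$|u(x)|\le\frac Ct\int_{x-t}^{x+t}|u|+C[u]t^s,\qquad t>0.\tag{4.1}$$

So the members of $\mathcal F$ have a common bound $M$ and vanish at infinity. We fix a smooth density $e$ with $[e]\le L/2$.

**Proof of Lemma 1.** (a) The function $\ell=|u|^{1/s}$ is bounded by (4.1). Taking $t=c\ell(x)$ in (4.1) with small $c$, and using the Cauchy–Schwarz inequality for $j=2$, we get

$$\ell(x)^{js+1}\le C\int_{x-\ell(x)}^{x+\ell(x)}|u|^j.$$

The Vitali covering lemma gives countably many disjoint intervals $[x_i-\ell_i,x_i+\ell_i]$, with $\ell_i=\ell(x_i)$, such that each $x$ with $\ell(x)>0$ satisfies $\ell(x)\le2\ell_i$ and $|x-x_i|\le3\ell_i$ for some $i$. Cover $[x_i-3\ell_i,x_i+3\ell_i]$ by at most two dyadic intervals with length in $(6\ell_i,12\ell_i]$. The maximal intervals so obtained have the required properties.

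(b) The function $d(x)=\sup_I(\Lambda|I|-\operatorname{dist}(x,I))_+$ is 1-Lipschitz, and $\int d^{js}\le3\sum(\Lambda|I|)^{js+1}$. Take a smooth $\chi\ge0$, supported in $[-1/2,1/2]$ and equal to one on $[-1/4,1/4]$. Put

$$\psi_0(x)=\int_{d>0}d(y)^{s-1}\chi\Big(\frac{x-y}{d(y)}\Big)\,dy.$$

The integrand vanishes unless $2d(x)/3\le d(y)\le2d(x)$ and $|x-y|\le d(x)$. The factor $\chi$ equals one if $|x-y|\le d(x)/5$. Hence $cd^s\le\psi_0\le Cd^s$, and $|\psi_0^{(i)}|\le Cd^{s-i}$ on $\{d>0\}$ for $i\le k+1$.

Since $k<s$, these bounds show that $\psi_0$ is $k$ times differentiable everywhere, with derivatives zero on $\{d=0\}$. Let $d(x)\ge d(y)$. If $|x-y|\ge d(x)/2$, use the bound for $i=k$. Otherwise use the mean value theorem and the bound for $i=k+1$. Either way, $|\psi_0^{(k)}(x)-\psi_0^{(k)}(y)|\le C|x-y|^{s-k}$. Take $\psi=\psi_0/c$. ∎

**Proof of Lemma 2.** Write $H=H(\bar f,u)$. For $s\le1$ put $w=(|u|-a\bar f)_+$, so that $\int|w|\le H/a$. For $s>1$ put $w=u$, so that $\int|w|\le H^{1/2}+H/a\le Cn^{-1/2}$. In both cases $[w]\le2L$ and

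$$\bar f+|w|/a\ge\max(\bar f,|u|/a).$$

Apply Lemma 1 to $w$, with $\Lambda^s$ a large multiple of $1/(a\delta)$, and multiply the majorant by a small constant. This gives $\psi\ge|w|/(a\delta)$ with $[\psi]\le L/2$ and

$$\int\psi\le C(a\delta)^{-1-1/s}\int|w|.$$

Up to powers of $\log n$, the right side is $O(n^{1/(2s)-1})$ for $s\le1$ and $O(n^{-1/6})$ for $s>1$. It tends to zero because $s>1/2$. Therefore $f^*=\psi+(1-\int\psi)e$ belongs to $\mathcal F$.

Put $\lambda=r_n/(r_n+(2+M)\delta)$, $\kappa_n=\lambda(1-\delta)$, and

$$\bar f_1=\kappa_n\bar f+\lambda\delta f^*+(1-\lambda)f.$$

Then $\kappa_n\to1$. The functions $\bar f_1\pm\kappa_nu$ are convex combinations of members of $\mathcal F$, at distance at most $\lambda(r_n+2\delta+M\delta)=r_n$ from $f$. Finally, $\bar f_1\ge\kappa_n\max(\bar f,|u|/a)$, which gives the other two assertions. ∎

**Proof of Proposition 1.** Put $A(x,y)=K_y((z-x-y)/b)/b$ and $g(x)=EA(x,Y)$. The variable $E(A(X,Y)\mid Y)$ is bounded, and $EA(X,Y)^2=O(1/b)$. The Hoeffding decomposition therefore gives

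$$\hat h_*=\frac1n\sum_ig(X_i)+O_p\big(n^{-1/2}+n^{-1}b^{-1/2}\big).$$

By Taylor's formula and dominated convergence, $b^{-s}(Eg(X)-h)$ tends to the stated mean. Moreover,

$$bEg(X)^2=\iiint K_y(x)K_{y'}\Big(x+\frac{y-y'}b\Big)f(z-y-bx)\,dx\,Q(dy)\,Q(dy').$$

The inner integral is bounded and tends to $\mathbf 1[y=y']f(z-y)\int K_y^2$ almost everywhere. This gives the variance. Lindeberg's condition holds since $|g|\le C/b$ and $nb\to\infty$. ∎

**Proof of Theorem 1.**

*Step 1: the pilot sample.* Put $g(x)=\int K_b(w-x)\,\mu(dw)$. Note that $mb\to\infty$ and $nb^{2s}\to0$, both at least as fast as a power of $n$. Also,

$$\Big|\int gu-\int u\,d\mu\Big|\le C[u]b^s.\tag{4.2}$$

Let $E_n=E_n(f,Q)$ be the event that

$$\|\tilde f-f\|_\infty\le\delta/2,\qquad\|\tilde g-g\|_2\le\delta,\qquad|\tilde\tau-\tau|\le\delta.$$

We claim that $P(E_n^c)=O(n^{-3})$. Rounding changes the three left sides by $o(\delta)$ and can be ignored. Integration by parts bounds $\|\tilde f-f\|_\infty$ by $Cb_0^s$ plus $C/b_0$ times the Kolmogorov distance between the pilot empirical law of $X$ and its true law. The Dvoretzky–Kiefer–Wolfowitz inequality then handles the first condition. The norm $\|\tilde g-g\|_2$ has mean at most $C(mb)^{-1/2}$, and changes by at most $C/(mb^{1/2})$ when one observation changes. McDiarmid's inequality handles the second condition. Finally, $\tilde\tau$ is within $\|\tilde f-f\|_\infty$ of the empirical standard deviation of the bounded variables $f(W_i)$, so Hoeffding's inequality handles the third.

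On $E_n$ we have $\mathcal F(f,\delta/2)\subset\mathcal C$, and hence

$$|B_n|+\varepsilon\sigma_n\le\hat J+\varepsilon\delta.\tag{4.3}$$

*Step 2: expansion.* Put $\hat g(x)=N^{-1}\sum_{j>m}K_b(W_j-x)$. Then

$$\hat h=\hat\gamma+\frac1N\sum_{i>m}\hat\varphi(X_i)+\frac1N\sum_{i>m}(\hat g-\tilde g)(X_i).$$

Given the pilot sample and all $W_j$, the last average has mean $\int(\hat g-\tilde g)f$ and variance at most $M\|\hat g-\tilde g\|_2^2/N$. We have $E\|\hat g-\tilde g\|_2^2\le C/(mb)$ and $\int\hat gf=N^{-1}\sum_{j>m}f(W_j)+O(b^s)$. Thus

$$\hat h-h=B_n+Z_n+\Delta_n,\qquad E\Delta_n^2=o(\varepsilon^2\delta^2),\tag{4.4}$$

where

$$Z_n=\frac1N\sum_{i>m}\Big(\hat\varphi(X_i)-\int\hat\varphi f+f(W_i)-h\Big).$$

Given the pilot sample, the summands are independent and centered, have variance $\sigma_n^2$, and are bounded by $2R+M$. By the Berry–Esseen theorem,

$$\sup_x\big|P(N^{1/2}Z_n\le x\sigma_n\mid\text{pilot})-\Phi(x)\big|\le C\delta/\sigma_n.\tag{4.5}$$

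Use (4.5) when $\sigma_n\ge\delta^{1/2}$. Otherwise Chebyshev's inequality bounds the conditional probability of $|Z_n|>\varepsilon\delta^{1/4}/2$ by $C\delta^{1/2}$. With (4.3) and (4.4) we obtain, for fixed $\eta\ge0$ and either sign,

$$P\big(\pm(\hat h-h)>(1+\eta)\hat J+\varepsilon\delta^{1/4}\big)\le1-\Phi((1+\eta)\zeta)+o(1).\tag{4.6}$$

The case $\eta=0$ is the coverage statement in (c).

*Step 3: the value of the program.* Let $(f_1,Q_1)\in\mathcal N_n(f,Q)$. We show that, on $E_n(f_1,Q_1)$,

$$\hat J\le(1+o(1))\,\omega_n(f,Q)+o(\varepsilon),\tag{4.7}$$

with deterministic remainders, uniformly in $(f_1,Q_1)$.

On this event $\mathcal C$ is a nonempty convex subset of $\mathcal F(f,r_n+2\delta)$, and $\tilde\tau=\tau+o(1)$. Also $\|\tilde g-g\|_2=o(1)$, since replacing $Q$ by $Q_1$ changes $g$ by at most $C(nbr_n)^{-1/2}$ in $L^2$.

First consider any pair with $\bar f\pm u\in\mathcal F$, and write $H=H(\bar f,u)$. Splitting according to whether $|u|\le a\bar f$ gives $\int_{x-t}^{x+t}|u|\le(2tMH)^{1/2}+H/a$. Since $a\ge n^{-s/(2s+1)}$, inequality (4.1) with $t=n^{-1/(2s+1)}$ yields

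$$\|u\|_\infty\le C(1+nH)\,n^{-s/(2s+1)}.\tag{4.8}$$

In particular, $\omega_n=O(n^{-s/(2s+1)})$.

Write $S_{\bar f}(\varphi)=(V_{\bar f}(\varphi)+\tilde\tau^2)^{1/2}$. This is concave in $\bar f$. It is convex and weak\* lower semicontinuous in $\varphi\in L^\infty$, because $V_{\bar f}^{1/2}$ is a supremum of weak\* continuous linear functionals. We have $J(\gamma,\varphi)=\max(\gamma+U_+,-\gamma+U_-)$, where

$$U_\pm=\sup_{f_2\in\mathcal C}\Big\{\pm\int(\varphi-\tilde g)f_2+\varepsilon S_{f_2}(\varphi)\Big\}.$$

By concavity,

$$\min_\gamma J(\gamma,\varphi)=\frac{U_++U_-}2\le\sup_{\bar f\pm u\in\mathcal C}\Big\{\int(\tilde g-\varphi)u+\varepsilon S_{\bar f}(\varphi)\Big\}.$$

We use the minimax theorem of Fan (1953, Theorem 2). It allows infimum and supremum to be interchanged for a real function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. The set $\{|\varphi|\le R\}$ is weak\* compact. Hence there is one pair with $\bar f\pm u\in\mathcal C$ such that

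$$\hat J-2/n\le\int(\tilde g-\varphi)u+\varepsilon S_{\bar f}(\varphi)\qquad\text{whenever }|\varphi|\le R.$$

Let $\varphi$ be $t$ times the truncation of $u/\bar f$ to $[-a,a]$. Then $\int\varphi u=tH$ and $V_{\bar f}(\varphi)\le t^2H$, so

$$\hat J-2/n\le\int\tilde gu-tH+\varepsilon(t^2H+\tilde\tau^2)^{1/2},\qquad0\le t\le R/a.\tag{4.9}$$

Suppose $H\ge\varepsilon^2$, and take $t=R/a=\delta^{-1}n^{1-s/(2s+1)}$. From $\hat J\ge0$, $\|\tilde g\|_1\le C$ and (4.8) we get

$$tH(1-\varepsilon H^{-1/2})\le CHn^{1-s/(2s+1)}=C\delta tH.$$

So $H\le(1+o(1))\varepsilon^2$ in every case, and Lemma 2 applies. It gives $\|u\|_2\le C\varepsilon$. By (4.2), $\int\tilde gu=\int u\,d\mu+o(\varepsilon)$.

We use (4.9) once more. If $H^{1/2}\le(1-\delta)\varepsilon$, take $t=\tilde\tau(\varepsilon^2-H)^{-1/2}$. The last two terms then sum to $\tilde\tau(\varepsilon^2-H)^{1/2}$. Otherwise take $t=(\delta H)^{-1/2}$, and their sum is at most $C\varepsilon\delta^{1/2}$. Both choices are $O((n/\delta)^{1/2})$ and hence permitted. Thus

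$$\hat J\le\int u\,d\mu+\tau(\varepsilon^2-H)_+^{1/2}+o(\varepsilon).$$

Put $\kappa=\kappa_n\min(1,\varepsilon H^{-1/2})=1-o(1)$. With $\bar f_1$ from Lemma 2, the pair $(\bar f_1,\kappa u)$ is admissible, and $\int(\kappa u)^2/\bar f_1\le\min(H,\varepsilon^2)$. Hence $\hat J\le\omega_n/\kappa+o(\varepsilon)$, which proves (4.7).

For $\eta>0$, the right side of (4.6) is eventually below $\alpha$. Applying (4.6) and (4.7) at every point of $\mathcal N_n$ gives the upper bound for $\rho_n(\hat h)$ in (b).

The mean squared error on $E_n(f_1,Q_1)$ is $O(\omega_n^2+1/n)$ by (4.3), (4.4) and (4.7). If $\mathcal C$ is nonempty, then $\hat J\le J(0,0)+1/n\le C$, so $|\hat\gamma|\le R+C$. Hence $|\hat h|\le Cn$ always, and the complementary event contributes $O(1/n)$. The lower bound $\alpha\rho_n^{*2}$ is Markov's inequality.

*Step 4: the lower bound.* Apply Lemma 2 to a nearly optimal pair in (2.1). We obtain an admissible $(\bar f,u)$ with $|u|\le a\bar f$ and

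$$\int u\,d\mu+\tau D\ge\kappa_n\omega_n-1/n,\qquad D=\Big(\varepsilon^2-\int u^2/\bar f\Big)^{1/2}.$$

Put $v=D(f-h)/\tau$ if $\tau\ge\delta$, and $v=0$ otherwise. Then $\|v\|_\infty\to0$, $\int v\,d\mu=0$, $\int v^2d\mu\le D^2$, and $\int\bar fv\,d\mu=\tau D+o(\varepsilon)$.

Fix $\lambda\in(0,1)$ and set

$$f_\pm=\bar f\pm\lambda u,\qquad d\mu_\pm=(1\pm\lambda v)\,d\mu.$$

These define two points of $\mathcal N_n$, with

$$\frac{h_+-h_-}2=\lambda\int(u+\bar fv)\,d\mu\ge\lambda\kappa_n\omega_n-o(\varepsilon).$$

Their log-likelihood ratio is a sum of independent terms $\log((1+x)/(1-x))=2x+O(|x|^3)$, where $x=\lambda(u/\bar f)(X_i)$ or $x=\lambda v(W_i)$. These terms tend to zero uniformly. Under the two hypotheses the sum has mean $\pm2I_n+o(1)$ and variance $4I_n+o(1)$, where

$$I_n=n\lambda^2\Big(\int u^2/\bar f+\int v^2d\mu\Big)\le\lambda^2\zeta^2.$$

Along a subsequence with $I_n\to I>0$, Lindeberg's theorem shows that the smallest sum of the two error probabilities of a test tends to $2\Phi(-I^{1/2})$. If $I=0$, it tends to one. Both limits are at least $2\Phi(-\lambda\zeta)>2\alpha$.

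If $\rho_n(T)<(h_+-h_-)/2$, comparing $T$ with $(h_++h_-)/2$ would give a test with both errors at most $\alpha$. So $\rho_n^*\ge(h_+-h_-)/2$ for large $n$. The argument allows $(f,Q)$ to vary with $n$ and is therefore uniform. Letting $\lambda\to1$ gives the lower bound in (b).

*Step 5: normality.* Now fix $(f,Q)$ with $h>0$. We need two observations. First, if $f_1$ is a probability density, then for large $n$

$$[f_1]\le L+O(\delta^3),\quad\|f_1-f\|_\infty=O(\delta^3)\quad\Longrightarrow\quad(1-\delta^2)f_1+\delta^2e\in\mathcal F(f,\delta/2).\tag{4.10}$$

Second, if $\bar f\pm u\in\mathcal F(f,\delta/2)$, then averaging over these two densities in the definition of $J$ gives, on $E_n$,

$$\hat J\ge\Big|\int(\tilde g-\hat\varphi)u\Big|+\varepsilon\min_\pm V_{\bar f\pm u}(\hat\varphi)^{1/2}.\tag{4.11}$$

Let $\mathcal D$ be the set of smooth $w$ with compact support in $\{f>0\}$ and $\int w=0$. Put

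$$S=\sup\Big\{\int w\,d\mu:\ w\in\mathcal D,\ \int w^2/f\le1\Big\}\in[0,\infty].$$

For $w\in\mathcal D$, apply (4.10) and (4.11) to $f\pm\delta^3w$. Since $\hat J=O(n^{-s/(2s+1)})$ on $E_n$, we get $\int\hat\varphi w\to\int w\,d\mu$ in probability. By the Cauchy–Schwarz inequality, $(\int\hat\varphi w)^2\le V_f(\hat\varphi)\int w^2/f$. Therefore

$$P(\sigma_n^2>x)\to1\qquad\text{for every }x<S^2+\tau^2.\tag{4.12}$$

By (4.3) and (4.7), it follows that

$$\liminf\omega_n/\varepsilon\ge(S^2+\tau^2)^{1/2}.\tag{4.13}$$

It remains to show that $S+\tau>0$. If $\tau=0$, then $f=h>0$ on the support of $\mu$, which is therefore compact. Whenever this support is a compact subset of $\{f>0\}$, we can choose smooth functions $\chi_1$ and $\chi_0$ with compact supports in $\{f>0\}$ such that $\chi_1=1$ near the support of $\mu$, and $\chi_0$ is a density vanishing near it. Then $w=\chi_1-\chi_0\int\chi_1$ is in $\mathcal D$ and has $\int w\,d\mu=1$. So $S>0$.

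Part (a) now follows from (4.3)–(4.5), (4.7), (4.12) and (4.13). So do the remaining statements for $h>0$ in (b) and (c). ∎

**Proof of Proposition 2.** For small $\lambda>0$, a dilated plateau density $f$ has $[f]\le L/2$ and equals $\lambda$ on $[0,1]$. The constants below do not depend on $\lambda$. Take a smooth $\chi\ne0$ supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$. Divide $[0,1]$ into $l$ equal cells. For $\xi\in\{-1,1\}^l$, put $\chi_\xi(x)=\sum_j\xi_j\chi(lx-j+1)$.

Let $W$ have density $g_\xi=\mathbf 1_{[0,1]}+\chi_\xi$, and let $X$ have density $f\pm cl^{-s}\chi_\xi$. For small $c$, and $l$ growing like a power of $n$, the latter densities lie in $\mathcal F(f,r_n)$. The corresponding values of $h$ are $\lambda\pm cl^{-s}\int\chi^2$. Let $P_\pm$ be the laws of the sample, averaged uniformly over $\xi$.

Condition on the cells containing the observations, and on the $X_i$ outside $[0,1]$. This information has the same law for all $\xi$ and both signs. Given it, the cells are independent under $P_\pm$. A cell with no $W_j$ has the same law under $P_+$ and $P_-$, by symmetry of its sign. By convexity, any other cell contributes at most $Cl^{-2s}/\lambda^2$ to the squared Hellinger distance for each $X_i$ in it.

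The expected number of $X_i$ sharing a cell with some $W_j$ is at most $n^2\lambda/l$. The squared Hellinger distance of $P_+$ and $P_-$ is thus at most $Cn^2l^{-2s-1}/\lambda$. Take $l=\lceil C_1(n^2/\lambda)^{1/(2s+1)}\rceil$ with large $C_1$. Then no test has both errors at most $\alpha$. Hence for every $T$ there is $\xi$ with

$$\rho_n(T)\ge c\lambda^{s/(2s+1)}n^{-2s/(2s+1)}.$$

For fixed $\xi$, consider on the other hand the estimator $n^{-1}\sum(g_\xi(X_i)+f(W_i))-\lambda$. At a point of $\mathcal N_n$ its bias is $-\int(f_1-f)\,d(\mu_1-\mu)=o(n^{-1/2})$, and its variance is at most $(4\lambda+o(1))/n$. Chebyshev's inequality gives $\rho_n^*\le C(\lambda/n)^{1/2}$. Since $s/(2s+1)<1/2$, the result follows with $A=C\lambda^{1/2}$ and $\lambda$ small. ∎

**Proof of Theorem 2.** (a) Put $q=(2s+1)/(s+1)$, so that $1/q=1-\theta/2$. Write $x_t=z-t$ and $f_t=f(x_t)$. Rescaling shows that $v(0)\le c_s[v]^{1-\theta}\|v\|_2^\theta$ for compactly supported $v$.

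*Upper bound.* Given $\eta>0$, remove from $\mu$ a finite set of atoms $x_t$, $t\in T$, so that the remaining measure $\nu$ has no atom larger than $\eta$. All sufficiently short intervals then have $\nu(I)\le2\eta$. For an admissible $(\bar f,u)$ we have $\|u\|_2^2\le M\varepsilon^2$. Lemma 1(a) and Hölder's inequality give

$$\int|u|\,d\nu\le\Big(\sum|I|^{2s+1}\Big)^{\theta/2}\Big(\sum\nu(I)^q\Big)^{1/q}\le C\eta^{\theta/2}\varepsilon^\theta.$$

By (4.8) and the interpolation inequality $\|u^{(j)}\|_\infty\le C\|u\|_\infty^{1-j/s}[u]^{j/s}$, the derivatives of $u$ of orders $0,\dots,k$ tend to zero uniformly. Take smooth cutoffs $0\le\chi_t\le1$ with disjoint supports, equal to one near $x_t$, such that $f\le f_t+\eta'$ on the support of $\chi_t$. Leibniz's rule gives $[\chi_tu]\le L+o(1)$. With $H_t=\int\chi_t^2u^2/\bar f$ we obtain

$$u(x_t)\le c_s(L+o(1))^{1-\theta}\big((f_t+\eta'+r_n)H_t\big)^{\theta/2},\qquad\sum_tH_t\le\varepsilon^2.$$

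Multiply by $p_t$, sum, and apply Hölder's inequality. Since $\tau\varepsilon=o(\varepsilon^\theta)$, letting $\eta'\to0$ and then $\eta\to0$ yields $\limsup\omega_n/\varepsilon^\theta\le\Omega$.

*Lower bound.* We show that for all $\lambda,\eta>0$ there are pairs with

$$\begin{gathered}\bar f\pm u\in\mathcal F(f,\delta/2),\qquad\bar f\pm u\ge(1-o(1))f,\\ \int u^2/f\le\lambda^2\varepsilon^2,\qquad\int u\,d\mu\ge(1-\eta)\Omega(\lambda\varepsilon)^\theta.\end{gathered}\tag{4.14}$$

For $\lambda<1$ they are admissible, so this gives $\omega_n\sim\Omega\varepsilon^\theta$.

Choose a finite set $T$ of atoms with $f_t>0$ such that the corresponding value $\Gamma_T$ of (1.1) is close to $\Gamma$. Choose $v$ nearly extremal for $c_s$. After subtracting a wide flat bump and renormalizing, we may assume $\int v=0$. For $\lambda_1$ slightly below $\lambda$, put

$$u_0(x)=L\sum_{t\in T}b_t^s\,v\Big(\frac{x-x_t}{b_t}\Big),\qquad L^2b_t^{2s+1}=\lambda_1^2\varepsilon^2(p_tf_t/\Gamma_T)^q.$$

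Then $\int u_0^2/f\le(1+o(1))\lambda_1^2\varepsilon^2$. Shrinking punctured neighborhoods of the $x_t$ have vanishing $\mu$-mass, so

$$\int u_0\,d\mu\sim v(0)L^{1-\theta}\Gamma_T(\lambda_1\varepsilon)^\theta.$$

To make room for $u_0$ in the Hölder ball, we flatten $f^{(k)}$ near the $x_t$. Put $\ell=n^{-1/(4s+2)}$, so that $b_t\asymp\ell^2$. Let $G(x)=x_t$ for $|x-x_t|\le\ell$, let $G(x)=x$ if all $|x-x_t|\ge\ell^{1/2}$, and interpolate linearly. The Lipschitz constant of $G$ is $1+O(\ell^{1/2})$.

Let $w_t$ be the $k$-fold integral from $-\infty$ of the piece of $f^{(k)}\circ G-f^{(k)}$ supported near $x_t$. With fixed cutoffs $\chi_t$ as above and a fixed smooth density $\chi$, all compactly supported in $\{f>0\}$, set

$$f_1=f+\sum_t\chi_tw_t-\chi\int\sum_t\chi_tw_t.$$

Where a derivative of $\chi_t$ is nonzero, $w_t$ is locally a polynomial with coefficients $O(n^{-c})$. Hence $f_1^{(k)}-f^{(k)}\circ G$ has Hölder constant $O(n^{-c})$ of order $s-k$. Also, $f_1-f$ is $O(n^{-c})$ and supported in a fixed compact subset of $\{f>0\}$.

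Now consider an increment of $f^{(k)}\circ G\pm u_0^{(k)}$ between $x$ and $y$. If both points lie in the same interval $|x-x_t|\le\ell$, only $u_0^{(k)}$ contributes. If neither lies in the support of $u_0$, only $f^{(k)}\circ G$ contributes. In all other cases $|x-y|\ge\ell/2$, while $u_0^{(k)}=O(\ell^{2(s-k)})$. Thus $[f_1\pm u_0]\le L+O(n^{-c})$. By (4.10), the pair $\bar f=(1-\delta^2)f_1+\delta^2e$, $u=(1-\delta^2)u_0$ satisfies (4.14).

*Variance.* Put $y_n=\varepsilon V_f(\hat\varphi)^{1/2}/(\Omega\varepsilon^\theta)$, which is bounded on $E_n$ by (4.3) and (4.7). For the pairs (4.14) we have, on $E_n$,

$$\int\tilde gu=\int u\,d\mu+o(\varepsilon),\qquad\Big|\int\hat\varphi u\Big|\le\lambda\varepsilon V_f(\hat\varphi)^{1/2},\qquad V_{\bar f\pm u}(\hat\varphi)\ge(1-o(1))V_f(\hat\varphi).$$

So (4.7) and (4.11) give

$$1+o(1)\ge(1-\eta)\lambda^\theta+(1-\lambda)y_n.$$

Let $n\to\infty$, then $\eta\to0$, and then $\lambda\to1$ from either side. This shows $y_n\to\theta$ in probability, and so $\varepsilon\sigma_n/\omega_n\to\theta$. Theorem 1(a) completes the proof of (a).

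(b) Put $g_0=g_Y(z-\cdot)$. For admissible pairs, $(\int ug_0)^2\le V_{\bar f}(g_0)\int u^2/\bar f$, and $V_{\bar f}(g_0)\to V_f(g_0)$ uniformly. The Cauchy–Schwarz inequality in (2.1) gives $\omega_n\le(1+o(1))\varepsilon\sigma$.

The set $\mathcal D$ is dense among the functions with integral zero in $L^2(\{f>0\},dx/f)$, so $S^2=V_f(g_0)$. Now (4.12), (4.13) and Theorem 1(a) force $\omega_n\sim\varepsilon\sigma$, $\sigma_n\to\sigma$ in probability, and $B_n=o_p(\varepsilon)$. ∎

**Proof of Theorem 3.** We apply Lemma 1 in the variable $y=z-x$. Replacing each interval by its heavier half shows that $\Pi(2^{2s+1}t)\le2^{s+1}\Pi(t)$. Only $O(2^j)$ dyadic intervals of length $2^{-j}$ meet the support of $Q$, and using all of them shows that $\Pi(1/n)\ge cn^{-1/2}$. Lemma 1(a) now gives

$$\omega_n\le\Pi(C/n)+\tau\varepsilon\le C\Pi(1/n).$$

Conversely, take disjoint dyadic intervals meeting the support, with $\sum|I|^{2s+1}\le1/n$. Let $\psi$ be the majorant of Lemma 1(b) for $\Lambda=1$, viewed as a function of $x$. It is supported in a fixed compact subset of $\{f>0\}$. It has $\|\psi\|_2\le Cn^{-1/2}$, and tends to zero uniformly by (4.1). With $\chi_0$ from Step 5 and small $c$, put $u=c(\psi-\chi_0\int\psi)$. Since $[f]<L$, the pair $(f,u)$ is admissible, and $\int u\,d\mu\ge c\sum|I|^sQ(I)$. Hence $\omega_n\asymp\Pi(1/n)$.

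On $[1,2]$, the function $\beta$ is convex and nonincreasing, with $\beta(1)=0$ and $\beta(q)\ge1-q$. So $\beta(q)+q$ is nondecreasing, and $\beta(q)+(s+1)q$ is continuous and strictly increasing. It equals $s+1$ at $q=1$ and is at least $2s+1$ at $q=2$. This gives $q_*$.

For $1<q<q_*$ and $t\le1$, Hölder's inequality gives

$$\Pi(t)\le t^{1-1/q}\Big(\sum_{j\ge0}2^{-j(2s+1-(s+1)q)}\sum_{|I|=2^{-j}}Q(I)^q\Big)^{1/q}\le Ct^{1-1/q}.$$

Now let $q=q_*$, and let $j$ run through a subsequence attaining $\beta(q)$. Intervals with mass below $2^{-3j}$ contribute negligibly to $\sum Q(I)^q$. Sort the others into $O(j)$ classes in which masses differ by at most a factor 2. Some class has $l$ intervals, each of mass at least $p$, with $lp^q\ge2^{j\beta(q)-o(j)}$. For $t=l2^{-j(2s+1)}$ we get

$$\Pi(t)\ge lp2^{-js}\ge t^{1-1/q}2^{-o(j)}.$$

Since $t\le C2^{-2sj}$, taking $n=\lfloor1/t\rfloor$ shows that the upper limit is $1/q_*-1$. Its second form follows from the equation for $q_*$.

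Finally, if $\omega_n=O(n^{-1/2})$, then $S<\infty$ by (4.13). Applying this to $w-\chi_0\int w$ gives $|\int w\,d\mu|\le C\|w\|_2$ for all smooth $w$ supported in a small neighborhood of the support of $\mu$. So $\mu$ has a square-integrable density. The converse is Theorem 2(b). ∎

**Proof of Proposition 3.** Here $\beta(q)=\log_2(p^q+(1-p)^q)$. Thus $\beta(2)>-1$, so $q_*<2$. The Rényi entropy $D_q$ is strictly decreasing, so $D_{q_*}>D_2$. The bound for $\hat h$ follows from Theorems 1(b) and 3.

Now let $K$ and $b$ be those of $\hat h_*$, and write $\widehat K$ and $\widehat Q$ for Fourier transforms. For every $j\ge0$,

$$\widehat Q(2\pi2^j)=\prod_{l\ge1}\big(1-p+p\exp(2\pi i2^{-l})\big)\ne0.$$

By the Riemann–Lebesgue lemma we can choose $j$ with $2^{-js}\asymp\min(b^s,\delta)$ and $|\widehat K(2\pi2^jb)|\le1/2$. With $\chi_0,\chi_1$ from Step 5, put

$$w(x)=c2^{-js}\chi_1(x)\cos\big(2\pi2^j(z-x)+\vartheta\big),\qquad u=w-\chi_0\int w.$$

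For small $c$ we have $f\pm u\in\mathcal F(f,r_n)$. For a suitable phase $\vartheta$,

$$\int(K_b*u-u)\,d\mu=c2^{-js}\big|\widehat K(2\pi2^jb)-1\big|\,\big|\widehat Q(2\pi2^j)\big|.$$

So the absolute bias of $\hat h_*$ is at least $c\min(b^s,\delta)$ under one of the densities $f\pm u$.

Under either density, conditioning on the $X_i$ bounds the variance below by $V_{f\pm u}(g)/n\ge(c\|g\|_2^2-C)/n$, with $g$ as in Step 1. Take $c_1\le1$ such that $|\widehat K|\ge1/2$ on $[-c_1,c_1]$. Plancherel's theorem and the positivity of the Fejér kernel give

$$\|g\|_2^2\ge c\int\big(1-b|x|/c_1\big)_+|\widehat Q(x)|^2dx\ge\frac cb\,P(|Y_1-Y_2|\le b)\ge cb^{D_2-1}.$$

This tends to infinity, since $D_2<1$. The maximal mean squared error is therefore at least $c\min(b^{2s},\delta^2)+cb^{D_2-1}/n$, which is at least of order $n^{-2s/(2s+1-D_2)}$. ∎
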